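\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}} \medskip}
\newcommand{\proof}{\noindent {\bf Proof}.\ }
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\def\CC{\mathbb{C}}
\def\imp{\to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Hardness of Approximation for the Minimization of \\ Implication Systems and Horn CNFs with Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
An implication system, or definite Horn CNF, can often be shortened with the help of auxiliary variables. An \emph{encoding} of a system is another implication system, possibly using new variables, that has the same consequences on the original ones. When new variables are forbidden, the minimum number of clauses can be approximated within a factor linear in the number $n$ of variables, see (Hammer and Kogan, 1993) and (Boros, \v{C}epek and Makino, 2026). Finding a shortest encoding was known to be NP-hard, but its approximability was open.

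We show that for every $\eps>0$ it is NP-hard to distinguish systems with $N$ literals that have an encoding with at most $N^{\eps}$ literals from those whose encodings all have at least $N^{1-\eps}$ clauses. Thus, unless $P=NP$, returning the input unchanged achieves the best possible exponent of approximation. The same gap holds for the monotone circuit size of a given monotone DNF.

We also show that minimizing an encoding is $\Sigma_2^p$-complete, and $\Sigma_2^p$-hard to approximate within a factor $N^\gamma\geq n^\gamma$ for some constant $\gamma>0$, even if the input has bodies of size at most five and no auxiliary variables. In the other direction, adapting a known learning algorithm, we approximate the number of clauses within $O(n\log n)$ in expected polynomial time with an NP oracle.
\end{abstract}

\newpage

\section{Introduction}

Let $V$ be a set of $n$ Boolean variables. A \emph{clause} $B\imp v$, where $B\subseteq V$ and $v\in V\setminus B$, requires its \emph{head} $v$ to be true whenever its whole \emph{body} $B$ is true. Clauses sharing a body can be collected into a \emph{rule} $B\imp H$, and an \emph{implication system} is a set of rules $\Phi=\{B_i\imp H_i\mid i\in[m]\}$, where $[m]=\{1,\ldots,m\}$. We identify an assignment with its set of true variables, and call the satisfying assignments \emph{closed} sets. Each $S\subseteq V$ lies in a smallest closed set, its \emph{closure} $\CC_\Phi(S)$. One finds it in polynomial time by \emph{forward chaining}, that is, by repeatedly adding the head of a clause whose body is already present. The same objects are studied as definite Horn CNFs \cite{CH11}, as functional dependencies \cite{Maier80}, as directed hypergraphs \cite{ADS86}, and as bases of closure systems \cite{GD86}.

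An implication system $\Psi$ on a larger set of variables $V\cup W$ is an \emph{encoding} of $\Phi$ if
\[
\CC_\Psi(S)\cap V~=~\CC_\Phi(S)\qquad\text{for all } S\subseteq V.
\]
Equivalently, the satisfying assignments of $\Phi$ are the restrictions to $V$ of those of $\Psi$. The members of $W$ are the \emph{auxiliary} variables. For forward chaining, an encoding is as useful as the original system, and it may be far smaller.

For example, let $V=\{a_1,b_1,\ldots,a_p,b_p,g\}$, and let $\Phi$ consist of the $2^p$ clauses $B\imp g$ in which $B$ contains one variable from each pair $\{a_i,b_i\}$. No system on $V$ expresses this with fewer clauses. With auxiliary variables $w_1,\ldots,w_p$, the $2p+1$ clauses
\[
\Psi~=~\{a_i\imp w_i,~b_i\imp w_i\mid i\in[p]\}~\cup~\{\{w_1,\ldots,w_p\}\imp g\}
\]
suffice. Anyone who wants to compress a knowledge base should therefore look for a smallest encoding. We measure size in the four standard ways \cite{ADS86,CH11} that take the heads into account:
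\begin{itemize}
\item (C) clauses: $cnf(\Phi)=\sum_i|H_i|$,
\item (BC) bodies and clauses: $\sum_i(|H_i|+1)$,
\item (TA) total area: $\sum_i(|B_i|+|H_i|)$, and
\item (L) literals: $lit(\Phi)=\sum_i(|B_i|+1)|H_i|$.
\end{itemize}
Throughout, $N=lit(\Phi)$ denotes the length of the input.

Without auxiliary variables these problems have a long history. The number of bodies can be minimized in polynomial time \cite{Maier80,ADS86}, and there is a canonical optimum, the GD-basis \cite{GD86}. Every body carries between $1$ and $n$ heads, so this number determines the minimum number of clauses up to a linear factor. Hammer and Kogan \cite{HK93} proved an approximation factor of $n-1$ for (C), and Boros, \v{C}epek and Makino \cite{BCM26} recently lowered it to $(\frac14+\delta)n$ by working on the GD-basis. A factor of $2^{\log^{1-o(1)}n}$ is NP-hard to achieve \cite{BG14}, see also \cite{BDMT10}. Our example shows that the size of the GD-basis is not a lower bound for encodings. It is natural to ask whether some other efficiently computable quantity can take its place.

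Much less is known about encodings. Testing whether one system encodes another is coNP-complete \cite{FKL93,Lib20}. For this reason Bhattacharya, DasGupta, Mubayi and Tur\'an \cite{BDMT10} set the general problem aside and studied Steiner minimization, in which new variables are used only in a restricted way. They proved that version MAX-SNP-hard. Liberatore \cite{Lib20} proved that minimizing (L) with new variables is NP-hard. We know of no published superconstant inapproximability bound for the general problem, nor of a proof that it is complete for $\Sigma_2^p$, the class to which it naturally belongs.

Minimization is known to be $\Sigma_2^p$-hard for general DNFs and formulas \cite{Umans99,BU11,Jaa26}, and coNP-hard for monotone formulas and circuits \cite{HS11}. In all these settings it is already coNP-hard to test whether two inputs are equivalent, whereas our inputs have a canonical form that is easy to compute. Cavalar, de Rezende, Gray and Santhanam \cite{CRGS26} ruled out an $N^{1-\eps}$-approximation of the monotone circuit size of a \emph{partial} function given by examples, assuming the randomized Exponential Time Hypothesis. That is the closest result to our first theorem, which concerns total functions and assumes only $P\neq NP$.

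We prove three results. In Section 3 we show that, unless $P=NP$, the smallest encoding cannot be approximated in polynomial time within $N^{1-\eps}$ for any $\eps>0$, nor within any fixed power of $n$. The first bound has the optimal exponent, since $\Phi$ encodes itself. The size of the bodies in this result is a constant depending on $\eps$. In Section 4 we show that all four problems are $\Sigma_2^p$-complete, and remain $\Sigma_2^p$-hard to approximate within $N^\gamma$ for a small constant $\gamma>0$, already for input bodies of size at most five. In Section 5 we adapt an algorithm of Bshouty et al.\ \cite{BCGKT96} to obtain a randomized $O(n\log n)$-approximation for (C) with an NP oracle. Such an oracle thus restores a nearly linear factor, while the factor $n^\gamma$ stays out of reach unless the polynomial hierarchy collapses. We do not determine the best exponent between $\gamma$ and $1$. Our results concern Horn encodings with unrestricted auxiliary variables. They do not cover Steiner minimization, or encodings by arbitrary CNFs.

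\section{Preliminaries}

This section collects a few simple facts about encodings and the known theorems on which the reductions rely.

We describe systems by listing their clauses. All four measures of a system $\Psi$ lie between $cnf(\Psi)$ and $2\,lit(\Psi)$. We therefore prove upper bounds for $lit$ and lower bounds for $cnf$.

Nothing would be gained by allowing Horn clauses without a head in an encoding. Indeed, $V$ is closed, so such an encoding has a satisfying assignment $X_1\supseteq V$. If $X$ satisfies the clauses that do have heads, then $X\cap X_1$ satisfies all the clauses and agrees with $X$ on $V$. Hence the clauses without heads can be deleted.

\begin{lemma}\label{lem-basic}
Every head of $\Phi$ is a head in each encoding $\Psi$ of $\Phi$, and $\Psi$ contains an encoding with at most $cnf(\Psi)$ auxiliary variables. For each of the four measures, deciding whether $\Phi$ has an encoding of size at most a given bound is in $\Sigma_2^p$.
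\end{lemma}
\proof
If $B\imp v$ is a clause of $\Phi$, then $\Psi$ must derive $v$ from $B$, so $v$ is a head of $\Psi$. An auxiliary variable that is not a head is never derived from a subset of $V$, and all clauses containing it can be deleted. For the last claim we may assume that the bound is at most the size of $\Phi$. We guess a system $\Psi$ of polynomial size and compare the two closures for all $S\subseteq V$.
\qed

We write $\omega(G)$ for the size of a largest clique of a graph $G$.

\begin{theorem}[\cite{Has99,Zuc07}]\label{thm-clique}
For every $\delta\in(0,\frac12)$ it is NP-hard to distinguish graphs $G$ on $a$ vertices with $\omega(G)\geq a^{1-\delta}$ from those with $\omega(G)\leq a^\delta$.\qed
\end{theorem}

The next statement is the inapproximability of Succinct Set Cover, written in terms of the negations of the given 3-DNFs.

\begin{theorem}[\cite{Umans99}]\label{thm-umans}
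There is a constant $\gamma_0\in(0,1)$ for which the following is $\Sigma_2^p$-hard. Given 3-CNFs $\psi_1,\ldots,\psi_m$ of total length $M$ and an integer $k_0\in[m]$, distinguish the case in which some $k_0$ of them have an unsatisfiable conjunction from the case in which every conjunction of at most $k_0M^{\gamma_0}$ of them is satisfiable.\qed
\end{theorem}

Distinct sets $P_1,\ldots,P_p$ form a \emph{sunflower} with \emph{core} $P$ if $P_i\cap P_j=P$ for all $i\neq j$.

\begin{lemma}[\cite{ER60}]\label{lem-sunflower}
Among any more than $r!\,p^r$ distinct sets, each with fewer than $r$ elements, there are $p$ that form a sunflower.\qed
\end{lemma}

\section{Hardness of polynomial time approximation}

Fix an integer $r\geq4$. In this section the constants in asymptotic notation may depend on $r$. Given a graph $G$ on the vertex set $[a]$, we introduce a variable $g$, and a variable $x_e$ for every two-element set $e\subseteq[a]$. For $Q\subseteq[a]$ let $X_Q=\{x_e\mid e\subseteq Q\}$. We view a subset of $X_{[a]}$ as a graph. The system $\Phi_G$ consists of the clauses
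\begin{align}
X_Q&\imp g &&\text{for all } Q\subseteq[a] \text{ with } |Q|=r,\label{eq-clique}\\
\{x_e,x_{e'}\}&\imp g &&\text{for all } e,e' \text{ such that } e\cup e' \text{ is not a clique of } G,\label{eq-guard}
\end{align}
where $e=e'$ is allowed. Its length is $N=\Theta(a^r)$.

Because of \eqref{eq-guard}, the clauses \eqref{eq-clique} matter only for graphs that live on a clique of $G$. If all cliques of $G$ are small, such graphs can be hashed into a small vertex set, as in color-coding \cite{AYZ95}.

\begin{lemma}\label{lem-hash}
If $\omega(G)\leq w$, then $\Phi_G$ has an encoding with $O(a^4+aw^{2r})$ literals.
\end{lemma}
\proof
A random map $[a]\to[w^2]$ fails to be injective on a given set of at most $w$ vertices with probability less than $1/2$. There are at most $2^a$ such sets. Hence there are maps $h_1,\ldots,h_a$ such that on each of these sets at least one of the maps is injective.

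For $i\in[a]$ we introduce the auxiliary variables $g^i$ and $x^i_f$, where $f\subseteq[w^2]$ has one or two elements. The system $\Psi$ consists of \eqref{eq-guard} and the clauses
\[
x_e\imp x^i_{h_i(e)},\qquad x^i_{\{j\}}\imp g^i,\qquad \{x^i_f\mid f\subseteq R,~|f|=2\}\imp g^i,\qquad \{g^1,\ldots,g^a\}\imp g,
\]
for all $i$, all pairs $e$, all $j\in[w^2]$ and all $r$-element sets $R\subseteq[w^2]$. It has the stated size. The only original variable that either system can derive is $g$, so it suffices to consider sets $S\subseteq X_{[a]}$ containing no body of \eqref{eq-guard}.

If $X_Q\subseteq S$ for an $r$-element set $Q$, then each $h_i$ either identifies two vertices of $Q$ or maps $Q$ to an $r$-element set. In both cases $g^i$ is derived, and so $g$ is derived too. Suppose now that $S$ contains no $r$-clique. The endpoints of the edges of $S$ form a clique of $G$, so some $h_i$ is injective on them. The image of $S$ under $h_i$ then has no loop and no $r$-clique. Thus neither $g^i$ nor $g$ is derived.
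\qed

If $G$ has a large clique, then every encoding must detect $r$-cliques in arbitrary graphs on its vertex set. Razborov \cite{Raz85} and Alon and Boppana \cite{AB87} showed that this is expensive for monotone circuits. Implication systems may contain cycles, and (C) does not charge for the size of a body, so we give their argument in the form that we need.

\begin{lemma}\label{lem-razborov}
Let $D$ be a set of $d$ vertices, and let $\Psi$ be an implication system on at most $d^{2r}$ variables, including $X_D$ and $g$. Assume that for every $S\subseteq X_D$ we have $g\in\CC_\Psi(S)$ if and only if $S$ contains an $r$-clique. Then $cnf(\Psi)=\Omega(d^r/(\log d)^{r^2})$.
\end{lemma}
\proof
We may assume $d>r$. Call a subset of $D$ \emph{small} if it has fewer than $r$ elements, and let $\theta=r^{-r}$ and $p=\lceil4r\theta^{-1}\ln d\rceil$. To each variable $v$ we assign a family $\cA_v$ of small sets. Initially $\cA_{x_e}=\{e\}$ for $x_e\in X_D$, and the other families are empty. We then perform the following steps, adding one new set at a time, for as long as possible.
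\begin{itemize}
\item[(i)] Add to $\cA_v$ a small superset of one of its members.
\item[(ii)] For a clause $B\imp v$, add to $\cA_v$ a small set that belongs to $\cA_u$ for all $u\in B$.
\item[(iii)] Add to $\cA_v$ the core of a sunflower formed by $p$ of its members.
\end{itemize}
There are at most $d^{3r}$ steps. At the end, by (iii), no $p$ inclusionwise minimal members of a family form a sunflower. By Lemma \ref{lem-sunflower}, each family has at most $\mu=r!\,p^r$ minimal members.

We claim that $\cA_g=\emptyset$. Color the vertices of $D$ independently and uniformly with $r-1$ colors, and call a set \emph{colorful} if its vertices have distinct colors. The graph $S$ of colorful pairs has no $r$-clique, so $g\notin\CC_\Psi(S)$. Say that a step (iii) \emph{fails} if the core is colorful and none of the $p$ sets is. Given any coloring that makes the core colorful, the $p$ sets are colorful independently, each with probability at least $\theta$. The probability that some step fails is thus at most $d^{3r}(1-\theta)^p\leq d^{-r}<\theta$. If no step fails, induction on the steps shows that $v\in\CC_\Psi(S)$ whenever $\cA_v$ has a colorful member. A member of $\cA_g$ would be colorful with probability at least $\theta$, and the claim follows.

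Now let $Q\subseteq D$ have $r$ elements, and say that $v$ \emph{sees} $Q$ if $\cA_v$ contains a subset of $Q$. The variables of $X_Q$ see $Q$, while $g$ does not. Run forward chaining from $X_Q$, and charge $Q$ to the clause $B\imp v$ that first derives a variable not seeing $Q$. Every $u\in B$ sees $Q$, but by (ii) no proper subset of $Q$ belongs to all the families $\cA_u$, $u\in B$.

We can recover $Q$ from this clause as follows. Start with $P=\emptyset$. While $|P|<r$, take the first $u\in B$ with $P\notin\cA_u$, and add to $P$ the elements of a minimal member of $\cA_u$ contained in $Q$. By (i), this enlarges $P$. We reach $Q$ in at most $r$ rounds, each with at most $\mu$ choices. Hence at most $\mu^r$ sets are charged to any one clause, and $cnf(\Psi)\geq\binom dr/\mu^r$.
\qed

The two lemmas give our first main result.

\begin{theorem}\label{thm-main1}
For every $\eps\in(0,\frac12)$ it is NP-hard to distinguish the following two cases for an implication system $\Phi$ with $N$ literals:
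\begin{itemize}
\item[(a)] $\Phi$ has an encoding with at most $N^\eps$ literals;
\item[(b)] every encoding of $\Phi$ has at least $N^{1-\eps}$ clauses.
\end{itemize}
This holds even if $n\leq N^\eps$, all clauses of $\Phi$ have the same head, and the size of the bodies is bounded by a constant depending on $\eps$.
\end{theorem}
\proof
Choose $\delta=\eps/4$ and $r>8/\eps$. Let $G$ be an instance of Theorem \ref{thm-clique}, where we may assume that $a$ is large, and let $\Phi=\Phi_G$. This system can be written down in polynomial time and has the stated form.

If $\omega(G)\leq a^\delta$, Lemma \ref{lem-hash} gives an encoding with $O(a^{4+2\delta r})$ literals. Since $4+2\delta r<\eps r$, we are in case (a).

Otherwise $G$ has a clique $D$ of size $d\geq a^{1-\delta}$. Consider an encoding with the fewest clauses. By Lemma \ref{lem-basic} we may assume that it has at most $n+N\leq d^{2r}$ variables. No body of \eqref{eq-guard} lies in $X_D$, so Lemma \ref{lem-razborov} applies and shows that it has $\Omega(N^{1-\delta}/(\log N)^{r^2})$ clauses. We are thus in case (b).
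\qed

Note that large cliques correspond to case (b), so it is coNP-hard to recognize case (a).

\begin{corollary}\label{cor-approx}
Let $OPT$ be the minimum size of an encoding in any one of the four measures. Unless $P=NP$, no polynomial time algorithm always finds an encoding of size at most $N^{1-\eps}\cdot OPT$ for a constant $\eps>0$, or always finds one of size at most $(n+OPT)^c$ for a constant $c$.
\end{corollary}
\proof
Apply Theorem \ref{thm-main1} with a sufficiently small parameter $\eps'$. For large $N$, either algorithm would output an encoding with fewer than $N^{1-\eps'}$ clauses in case (a), which is impossible in case (b).
\qed

The gap carries over to other representations. In the next statement circuits consist of AND and OR gates with two inputs, while formulas have unbounded fan-in.

\begin{corollary}\label{cor-circuits}
For every $\eps\in(0,\frac12)$ it is NP-hard to distinguish monotone DNFs of length $N$ that have an equivalent monotone formula of depth five and size at most $N^\eps$ from those that require monotone circuits of size at least $N^{1-\eps}$.
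\end{corollary}
\proof
Use the parameters of Theorem \ref{thm-main1}, and take the DNF whose terms are the bodies of $\Phi_G$. Replacing each auxiliary variable in Lemma \ref{lem-hash} by the disjunction of its bodies gives a formula of depth five and size $O(a^4+a^3w^{2r})=O(a^{4+2\delta r})$. Conversely, a monotone circuit with $s$ gates gives an encoding with at most $2s+1$ clauses, with one auxiliary variable for each gate.
\qed

The lower bound in case (b) also applies to the length of every CNF, Horn or not, in which unit propagation refutes $S\cup\{\bar g\}$ for exactly those $S\subseteq X_{[a]}$ with $g\in\CC_{\Phi_G}(S)$. Indeed, as in \cite{BKNW09}, unit propagation is simulated by an implication system with one variable for each literal, one variable for a conflict, and a number of clauses linear in the length of the CNF. Lemma \ref{lem-razborov} applies to that system.

\section{Hardness at the second level of the polynomial hierarchy}

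An NP oracle separates the two cases of the previous reduction. In this section we construct instances for which it does not, unless the polynomial hierarchy collapses.

For a CNF $\psi$ in the variables $\xi_1,\ldots,\xi_L$ and a set $J\subseteq[L]$, let $\psi[J]$ consist of the clauses of $\psi$ all of whose variables have indices in $J$. We first restate Theorem \ref{thm-umans} in these terms.

\begin{lemma}\label{lem-core}
From an instance of Theorem \ref{thm-umans} one can compute in polynomial time a CNF $\psi$ in $L\leq2M^2$ variables, with one to four variables in each clause, such that the following holds for $k=2k_0M$ and $K=\lfloor k_0M^{1+\gamma_0}\rfloor$. In the first case, $\psi[I]$ is unsatisfiable for some $I$ with $|I|\leq k$. In the second case, $\psi[J]$ is satisfiable whenever $|J|\leq K$.
\end{lemma}
\proof
Delete tautological clauses. For each $i\in[m]$ introduce a chain of new variables $u_{i,1},\ldots,u_{i,M}$, with the clauses $(u_{i,1})$ and $(\bar u_{i,j}\vee u_{i,j+1})$ for $j<M$, and add the literal $\bar u_{i,M}$ to every clause of $\psi_i$. Let $\psi$ be the conjunction of all these clauses.

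In the first case, take for $I$ the original variables together with the chains of the $k_0$ contradictory formulas. In the second case, $J$ contains at most $k_0M^{\gamma_0}$ complete chains. Set these chains to $1$, and choose the original variables to satisfy the corresponding formulas $\psi_i$. In each other chain, set to $1$ the variables that precede the first one missing from $J$, and set the rest to $0$. This satisfies $\psi[J]$.
\qed

\subsection*{The construction}

Fix $\psi$, $L$, $k$ and $K$ as in Lemma \ref{lem-core}, and a prime $q$ with $10KL\leq q\leq20KL$. We call the elements of $T=\mathbb{F}_q^3$ \emph{points}, and fix a linear order on them. For $i\in[L]$, a \emph{line of direction $i$} is a set of the form $\{t+\lambda(1,i,i^2)\mid\lambda\in\mathbb{F}_q\}$. We consider no other lines. The $q^2$ lines of each direction partition $T$.

For a point $t$ we partition $T\setminus\{t\}$ into $2L+1$ \emph{regions}, some of which may be empty. The regions $R^0_i(t)$ and $R^1_i(t)$ consist of the points before and after $t$, respectively, on the line of direction $i$ through $t$. The region $R_*(t)$ consists of the points that share no line with $t$.

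A set $Z\subseteq T$ is \emph{linear} if it has at least two points and lies on a line, and its direction is then the direction of this line. A point $t\in Z$ is \emph{exposed} in $Z$ unless one of the following holds: $Z$ meets $R_*(t)$, or $Z$ is linear and $t$ is neither its first nor its last point.

\begin{lemma}\label{lem-exposed}
Every set $Z\subseteq T$ has at most two exposed points.
\end{lemma}
\proof
Any three of the vectors $(1,i,i^2)$ are linearly independent. Hence, if every two of three distinct points share a line, then all three lie on one line. Suppose that $t_1\neq t_2$ are exposed in $Z$. Each of them shares a line with every other point of $Z$, so $Z$ lies on the line through $t_1$ and $t_2$. Thus $Z$ is linear, and only its first and last points are exposed.
\qed

Let $b=|T|^5$. The system $\Phi_\psi$ has the variables $x_t$, $y_{\alpha,t}$, $z_{\beta,t}$ and $g_{\alpha,\beta}$ for $t\in T$ and $\alpha,\beta\in[b]$, so $n\leq2b^2$. For all $\alpha$, $\beta$ and $t$ it has the clauses
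\begin{align}
\{y_{\alpha,t},z_{\beta,t}\}&\imp g_{\alpha,\beta},\label{eq-product}\\
\{z_{\beta,t},z_{\beta,t'}\}&\imp g_{\alpha,\beta}\qquad\text{for all } t'\neq t,\label{eq-two}\\
z_{\beta,t}&\imp x_t,\label{eq-mark}\\
\{x_t,y_{\alpha,t_1},\ldots,y_{\alpha,t_j}\}&\imp y_{\alpha,t}.\label{eq-fill}
\end{align}
Here \eqref{eq-fill} is included whenever $\psi$ has a clause in the variables $\xi_{i_1},\ldots,\xi_{i_j}$ that is falsified by the values $e_1,\ldots,e_j$, and $t_l\in R^{e_l}_{i_l}(t)$ for all $l\in[j]$. All bodies have at most five variables.

One may think of $\alpha$ as a table indexed by the points, and of $\beta$ as a request for a single entry $t$. The variable $g_{\alpha,\beta}$ is the answer. An entry present on the line of direction $i$ through $t$ assigns a value to $\xi_i$, according to the side of $t$ on which it lies. If these values falsify a clause of $\psi$, then \eqref{eq-fill} fills in the requested entry.

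\subsection*{Upper bound}

When a few variables of $\psi$ already give a contradiction, a request can be answered by inspecting lines instead of points.

\begin{lemma}\label{lem-upper}
If $\psi[I]$ is unsatisfiable and $|I|\leq k$, then $\Phi_\psi$ has an encoding with at most $4kq^2b^2$ literals.
\end{lemma}
\proof
Keep \eqref{eq-mark} and \eqref{eq-fill}, and replace \eqref{eq-product} and \eqref{eq-two} by the clauses
\begin{gather*}
\{z_{\beta,t},z_{\beta,t'}\}\imp u_\beta~~(t\neq t'),\qquad y_{\alpha,t}\imp y_{\alpha,\ell}~~(t\in\ell),\qquad z_{\beta,t}\imp z_{\beta,\ell}~~(t\in\ell),\\
u_\beta\imp g_{\alpha,\beta},\qquad\{y_{\alpha,\ell},z_{\beta,\ell}\}\imp g^i_{\alpha,\beta},\qquad\{g^i_{\alpha,\beta}\mid i\in I\}\imp g_{\alpha,\beta},
\end{gather*}
where $i\in I$, the line $\ell$ has direction $i$, and $u_\beta$, $y_{\alpha,\ell}$, $z_{\beta,\ell}$, $g^i_{\alpha,\beta}$ are auxiliary variables. The kept clauses and those of the first row have at most $15b|T|^5=15b^2$ literals in total. The second row has at most $(3kq^2+k+3)b^2$ literals. Since $q\geq10$, the size bound follows.

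Starting from any $S\subseteq V$, the two systems obtain the same set $X$ of variables $x_t$, $y_{\alpha,t}$, $z_{\beta,t}$. Consider a variable $g_{\alpha,\beta}\notin S$. If $z_{\beta,t}\in X$ for at least two points $t$, both systems derive it. If there is no such point, neither does, because $I\neq\emptyset$. Suppose that there is exactly one such point $t$. Then $\Phi_\psi$ derives $g_{\alpha,\beta}$ if and only if $y_{\alpha,t}\in X$. The new system derives it if and only if, for each $i\in I$, the line of direction $i$ through $t$ has a point $t_i$ with $y_{\alpha,t_i}\in X$.

The first condition clearly implies the second. Assume that the second holds and $y_{\alpha,t}\notin X$. Then $t_i\in R_i^{e_i}(t)$ for some values $e_i$, $i\in I$, and these values falsify a clause of $\psi[I]$. We have $x_t\in X$ by \eqref{eq-mark}, and so $y_{\alpha,t}\in X$ by \eqref{eq-fill}, a contradiction.
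\qed

\subsection*{Lower bound}

We now show that an arbitrary small encoding also relies on only a few directions for some request. Attributing parts of the encoding to single outputs is in the spirit of the monotone lower bounds for the Boolean matrix product \cite{Pat75,MG76}, and the counting resembles that for cover-free families \cite{EFF85}.

Let $\Psi$ be an encoding of $\Phi_\psi$ with the minimum number $c$ of clauses. By Lemma \ref{lem-basic} we have $c\geq b^2$, and we may assume that $\Psi$ has at most $n+c\leq3c$ variables. We view the pairs $(\alpha,\beta)$ as the cells of an array with rows $\alpha$ and columns $\beta$. A \emph{query} is a triple $\pi=(\alpha,\beta,t)$, and we write
\[
D(\pi)~=~\CC_\Psi(\{y_{\alpha,t},z_{\beta,t}\}).
\]
Note that $D(\pi)\cap V=\{x_t,y_{\alpha,t},z_{\beta,t},g_{\alpha,\beta}\}$. With a set $B$ of variables of $\Psi$ we associate
\begin{eqnarray*}
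E(B,t)&=&\{(\alpha,\beta)\mid B\subseteq D(\alpha,\beta,t)\},\\
U(B)&=&\{t\in T\mid E(B,t)\neq\emptyset\},\\
A(B)&=&\{t\in T\mid E(B,t)\text{ meets at least two columns}\},
\end{eqnarray*}
and we write $v$ in place of $\{v\}$. We say that $B$ is \emph{private} to $\pi=(\alpha,\beta,t)$ if $E(B,t)=\{(\alpha,\beta)\}$. A variable $v$ is \emph{tied} to $\pi$ through a region $R$ of $t$ if
\begin{itemize}
\item $t\in A(v)$, and $E(v,t)$ lies in row $\alpha$; and
\item $U(v)$ meets $R$, and $E(v,t')$ lies in column $\beta$ for every $t'\in R$.
\end{itemize}
For a given point $t$, a set is private to at most one query $(\alpha,\beta,t)$, and a variable is tied to at most one such query through each region.

A query $\pi=(\alpha,\beta,t)$ is \emph{spoiled} if $t$ is exposed in $U(B)$ for some body $B$ of $\Psi$ private to $\pi$, or if $t$ is exposed in $A(v)$ or in $U(v)$ for some variable $v$ tied to $\pi$. Finally, let $J(\pi)\subseteq[L]$ consist of the directions of the linear sets among
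\begin{itemize}
\item the sets $U(B)$, where $B$ is a body of $\Psi$ private to $\pi$, and
\item the sets $A(v)$, where $v$ is tied to $\pi$ through $R_*(t)$.
\end{itemize}

\begin{lemma}\label{lem-count}
If $c\leq Kq^2b^2/10$, then some query $\pi$ is not spoiled and has $|J(\pi)|\leq K$.
\end{lemma}
\proof
There are $q^3b^2$ queries. By Lemma \ref{lem-exposed}, a body spoils at most two of them, and a variable at most $4(2L+1)$. As $q\geq10KL$, the number of spoiled queries is at most
\[
2c+12(2L+1)c~\leq~38Lc~\leq~0.38\,q^3b^2.
\]
A linear set has at most $q$ points, so each body and each variable contributes a direction to at most $q$ queries. Hence $\sum_\pi|J(\pi)|\leq4qc$, and at most $4qc/K\leq0.4\,q^3b^2$ queries have $|J(\pi)|>K$. Some query is of neither kind.
\qed

\begin{lemma}\label{lem-unsat}
If a query $\pi$ is not spoiled, then $\psi[J(\pi)]$ is unsatisfiable.
\end{lemma}
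\proof
Let $\pi=(\alpha,\beta,t)$ and $J=J(\pi)$, and assume that the values $e_i$, $i\in J$, satisfy $\psi[J]$. Define
\[
Y~=~R_*(t)\cup\bigcup_{i\in J}R_i^{e_i}(t).
\]
The definition of an exposed point gives the following property.
\begin{itemize}
\item[($*$)] If $t\in Z$ is not exposed in $Z$ and $Z\cap Y=\emptyset$, then $Z$ is linear and its direction is not in $J$.
\end{itemize}

Let $X$ be obtained from $V$ by deleting $g_{\alpha,\beta}$, the variables $y_{\alpha,t'}$ with $t'\notin Y$, the variables $z_{\beta,t'}$ with $t'\neq t$, and all variables $x_{t'}$ and $z_{\beta',t'}$, $\beta'\in[b]$, with $t'\notin Y\cup\{t\}$. Then $X$ satisfies \eqref{eq-product}, \eqref{eq-two} and \eqref{eq-mark}. A clause \eqref{eq-fill} violated by $X$ would have the head $y_{\alpha,t}$ and all its points $t_l$ in $Y$. It would therefore come from a clause of $\psi[J]$ falsified by the values $e_i$, and there is none. So $X$ is closed with respect to $\Phi_\psi$, and $X^*=\CC_\Psi(X)$ does not contain $g_{\alpha,\beta}$. Moreover, by the choice of $X$,
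\begin{equation}\label{eq-contain}
D(\alpha',\beta',t')\subseteq X^*\qquad\text{if }~t'=t,~\alpha'\neq\alpha,\quad\text{or if }~t'\in Y,~\beta'\neq\beta.
\end{equation}

Run forward chaining in $\Psi$ from $\{y_{\alpha,t},z_{\beta,t}\}$. These two variables are not private to $\pi$, while $g_{\alpha,\beta}$ is. Let $h$ be the first derived variable that is private to $\pi$ and lies outside $X^*$, and let $B\imp h$ be the clause deriving it. Since $E(B,t)\subseteq E(h,t)$, the body $B$ is private to $\pi$. Since $X^*$ is closed, some $v\in B$ lies outside $X^*$, and by the choice of $h$ this $v$ is not private to $\pi$.

By \eqref{eq-contain}, the set $E(v,t)$ lies in row $\alpha$. It has at least two cells, so $t\in A(v)$. Again by \eqref{eq-contain}, the set $E(v,t')$ lies in column $\beta$ for every $t'\in Y$. Consequently $A(v)\cap Y=\emptyset$, and $v$ is tied to $\pi$ through every region that is contained in $Y$ and meets $U(v)$.

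As $\pi$ is not spoiled, $t$ is not exposed in $U(B)$. If $U(B)$ is linear, its direction is in $J$. So ($*$) shows that $Y$ meets $U(B)$, and hence it meets $U(v)\supseteq U(B)$. It follows that $v$ is tied to $\pi$, and that $t$ is exposed neither in $A(v)$ nor in $U(v)$. By ($*$), the set $A(v)$ is linear, with a direction $i\notin J$.

If $U(v)$ meets $R_*(t)$, then $v$ is tied to $\pi$ through $R_*(t)$, and so $i\in J$. Otherwise $U(v)$ is linear, because $t$ is not exposed in it. Its subset $U(B)$ contains $t$ and a point of $Y$. Thus $U(B)$ is linear and has the same direction as $A(v)\subseteq U(v)$, and again $i\in J$. Both cases contradict $i\notin J$.
\qed

\subsection*{Completeness and inapproximability}

We can now prove our second main result.

\begin{theorem}\label{thm-main2}
There is a constant $\gamma>0$ such that it is $\Sigma_2^p$-hard to distinguish the following two cases, given an integer $s$ and an implication system $\Phi$ with $N\geq n$ literals and bodies of size at most five:
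\begin{itemize}
\item[(a)] $\Phi$ has an encoding with at most $s$ literals;
\item[(b)] every encoding of $\Phi$ has more than $2N^\gamma s$ clauses.
\end{itemize}
Consequently, for each of the measures (C), (BC), (TA) and (L), deciding whether there is an encoding of size at most a given bound is $\Sigma_2^p$-complete, and approximating the minimum size within $N^\gamma$ is $\Sigma_2^p$-hard.
\end{theorem}
\proof
Take an instance of Theorem \ref{thm-umans}, where we may assume that $M$ is large. Apply Lemma \ref{lem-core}, and let $\Phi=\Phi_\psi$ and $s=4kq^2b^2$. The numbers $L$, $K$, $q$, $b$ and $N$, as well as the time of the construction, are bounded by a fixed polynomial in $M$. Every variable occurs in $\Phi$, so $n\leq N$.

In the first case of Lemma \ref{lem-core}, we obtain (a) from Lemma \ref{lem-upper}. In the second case, Lemmas \ref{lem-count} and \ref{lem-unsat} show that every encoding has more than
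\[
\frac{Kq^2b^2}{10}~=~\frac{K}{40k}\,s~\geq~\frac{M^{\gamma_0}}{160}\,s
\]
clauses. This is at least $2N^\gamma s$ if $\gamma$ is a small enough constant. Membership in $\Sigma_2^p$ was shown in Lemma \ref{lem-basic}.
\qed

\section{Approximation with an NP oracle}

In this section we show that the factor in Theorem \ref{thm-main2} cannot be raised to $n^{1+\eps}$ for (C), unless the polynomial hierarchy collapses. The method is the learning algorithm of Bshouty, Cleve, Gavald\`a, Kannan and Tamon \cite{BCGKT96}. We only have to check that a majority vote of implication systems can be written as an implication system.

Let $V_0$ be the set of heads of $\Phi$, and let $OPT$ be the minimum number of clauses of an encoding. By Lemma \ref{lem-basic} we have $|V_0|\leq OPT$. A \emph{candidate of size $s$} is a list of $s$ clauses on $V\cup\{w_1,\ldots,w_s\}$ with no head in $V\setminus V_0$. In an encoding, a clause with such a head never derives anything new from a subset of $V$. Hence some candidate of size $OPT$ is an encoding. A \emph{test} is a pair $(S,v)$ with $S\subseteq V$ and $v\in V_0$. A candidate \emph{passes} it if it agrees with $\Phi$ on whether $v$ is in the closure of $S$.

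{\small
\begin{center}
\fbox{
\parbox{5.2in}{
\centerline{{\sc Majority Encoding}}
\vskip 1ex
\begin{tabular}{@{}lp{4.3in}@{}}
{\bf Input}:&A nonempty implication system $\Phi$ on $n$ variables.\\[.1cm]
{\bf Step 1}:&Set $s=|V_0|$, $\cT=\emptyset$ and $p=16n+1$.\\[.1cm]
{\bf Step 2}:&Call a candidate of size $s$ a survivor if it passes all tests in $\cT$. While there is no survivor, increase $s$ by one.\\[.1cm]
{\bf Step 3}:&Draw survivors $\Psi_1,\ldots,\Psi_p$ independently and uniformly.\\[.1cm]
{\bf Step 4}:&If most of them fail some test, add it to $\cT$ and go to Step 2.\\[.1cm]
{\bf Step 5}:&In each $\Psi_i$ rename every variable $v\notin V\setminus V_0$ to a new auxiliary variable $v^i$. Output the union of these systems together with, for each $v\in V_0$, the clauses $v\imp v^i$, $i\in[p]$, and the clauses of a monotone circuit that derives $v$ from any majority of $v^1,\ldots,v^p$.
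\end{tabular}}}
\end{center}
}

\begin{theorem}\label{thm-oracle}
With an NP oracle, the above procedure runs in expected polynomial time and outputs an encoding of $\Phi$ with $O(n\log n)\cdot OPT$ clauses. Unless the polynomial hierarchy collapses, no such algorithm guarantees $n^\gamma\cdot OPT$ clauses, where $\gamma$ is the constant of Theorem \ref{thm-main2}.
\end{theorem}
\proof
Steps 2 and 4 are NP search problems. Step 3 takes expected polynomial time, because the witnesses of an NP relation can be sampled uniformly with an NP oracle \cite{BGP00}. An encoding passes every test, so $s\leq OPT\leq cnf(\Phi)$ throughout.

By Hoeffding's inequality, a test failed by less than a quarter of the survivors is failed by most of the sample with probability at most $e^{-p/8}$. There are at most $n2^n$ tests, and $n2^ne^{-p/8}\leq1/2$. So with probability at least $1/2$ a round either is the last one or removes at least a quarter of the survivors. There are $2^{O(s(n+s))}$ candidates of size $s$, and therefore the expected number of rounds is polynomial.

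In Step 5 the majority is correct on every test. Hence the output derives all of $\CC_\Phi(S)$ from $S$, and it derives no further variable of $V$ from $\CC_\Phi(S)$. It is thus an encoding. Majority has monotone circuits with $O(p\log p)$ gates, constructible in polynomial time \cite{AKS83}. The output therefore has at most
\[
p(s+|V_0|)+O(|V_0|\,p\log p)~=~O(n\log n)\cdot OPT
\]
clauses.

Finally, an algorithm with the factor $n^\gamma\leq N^\gamma$ would distinguish the two cases of Theorem \ref{thm-main2}. This would give $\Sigma_2^p\subseteq ZPP^{NP}\subseteq\Pi_2^p$.
\qed

\end{document}
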